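# Drift-Robust Oracle Inference on Aggregated Intersection Bounds in Convex Models Is Equivalent to Learning the Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregated intersection bound is the covariate average of the smallest of finitely many regression functions. Under a margin assumption and a first-stage rate, its envelope score estimator matches an oracle who knows the minimizing index (Semenova, 2023). This paper asks how far any method can weaken these conditions. I consider bounded unbiased signals, as in experiments with known propensity scores, and an arbitrary convex dominated model. Suppose a confidence bound must keep its coverage when the law of the data drifts within the model, even by a vanishing amount that exceeds its estimation error. At interior laws with a unique minimizer, such a bound can match the oracle if and only if the minimizer can be learned with regret $o(N^{-1/2})$. If coverage is required only for i.i.d. data, the equivalence fails. In models of finite Kullback–Leibler radius, oracle inference then still implies regret $O((\log N/N)^{1/4})$, and the exponent $1/4$ is sharp.

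## 1 Introduction

Covariates sharpen many of the bounds used in applied economics, including Roy model bounds, Makarov bounds and Horowitz–Manski–Lee bounds. The sharp bounds, like the optimal welfare in treatment choice, are built from parameters of the form

$$\psi(P)=E_P\Big[\min_{t\in\mathcal T}\phi_P(t,X)\Big],\tag{1.1}$$

where $\mathcal T$ is finite and each $\phi_P(t,\cdot)$ is a regression function.

Semenova (2023) estimates (1.1) by guessing the minimizer at each covariate value and averaging the corresponding signal. The bias of this estimator is the *regret* of the guess. A margin assumption and a uniform $o(N^{-1/4})$ first-stage rate make the regret $o(N^{-1/2})$, so the estimator behaves as if the minimizer were known. That paper leaves open how far the margin assumption can be relaxed.

A full answer has to cover every method, including methods that never guess the minimizer. The target is a single number, and a number can be much easier to estimate than a function. This paper determines how well the minimizer must be learnable for accurate inference to exist. The results assume bounded unbiased signals and a convex dominated model. The first two concern *drift-valid* confidence bounds, which keep their coverage when the law of each observation may depend on earlier observations.

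1. **Complete class.** Every drift-valid bound can be converted into a classifier. The envelope bound built on this classifier uses three times as many observations. At every law in the model it matches the original bound, up to $O(\sqrt{\log N/N})$ in length and about $\alpha$ in probability. It also stays valid when the model is wrong (Theorem 1).

2. **A necessary and sufficient condition.** At interior laws with a unique minimizer, a drift-valid bound with the oracle property exists exactly when some classifier has regret $o_P(N^{-1/2})$. Necessity holds even if the drift stays inside the model and vanishes, provided it exceeds both $N^{-1/2}$ and the error in estimating the law (Theorem 2). Thus no drift-valid method has the oracle property on a larger set of such laws than the envelope score does with a suitable first stage.

3. **The gain from exact i.i.d. sampling.** Suppose coverage is required only for i.i.d. data and the model has finite Kullback–Leibler radius. Then whatever can be certified with $N$ observations can be achieved by a classifier with $O(N^2\log N)$ observations. Oracle inference therefore implies regret $O((\log N/N)^{1/4})$ (Theorem 3). The exponent cannot be improved (Proposition 5.2).

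Section 2 sets up the problem and Section 3 defines the procedures. Section 4 states the main results and Section 5 applies them. Appendix A contains the proofs.

### 1.1 Literature Review

**Sufficient conditions.** Luedtke and van der Laan (2016), Semenova (2023), Levis et al. (2023) and Whitehouse et al. (2025) obtain root-$N$ inference from margin and rate conditions. The sufficiency of $o_P(N^{-1/2})$ regret for i.i.d. inference is already part of this literature. The use of sequentially fitted scores is due to Luedtke and van der Laan. Ji, Lei and Spector (2023) use duality to obtain one-sided validity for any first stage. My contribution is the converse.

**Estimation versus learning.** Klaassen (1987) extracts an estimated influence function from an asymptotically linear estimator. That function need not be the score of any classifier. Indeed, the optimal value can be easier to estimate than the optimal policy (Kong, Valiant and Brunskill, 2020; Koch et al., 2026). Theorem 3 limits the size of such gaps in convex models.

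Existing lower bounds treat particular smoothness classes (Lepski, Nemirovski and Spokoiny, 1999) or models with no structure beyond a first-stage rate (Balakrishnan, Kennedy and Wasserman, 2023). The results here allow any convex structure and hold law by law. Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learners at a polynomial cost in sample size. Theorem 2 loses only a constant factor.

**Sequential testing.** Lemma A.1 adapts the optional decomposition of Föllmer and Kramkov (1997). Related results on tests of conditional hypotheses appear in Ramdas et al. (2022) and Clerico (2026). Definition 3 runs a martingale on the clock of its quadratic variation, an idea taken from Vovk (2012). The entropy increment behind Theorem 3 is borrowed from Montanari (2008) and Raghavendra and Tan (2012).

## 2 Setup

The data vector $W$ contains the covariates $X$. For each $t\in\mathcal T$ there is a signal $\rho(W,t,\xi)$, possibly involving a nuisance parameter $\xi$. I consider a convex set $\mathcal P$ of laws under which

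$$E_P[\rho(W,t,\xi)\mid X]=\phi_P(t,X)\quad\text{for every }\xi.\tag{2.1}$$

When $\xi$ plays no role, I fix it and write $\rho(W,t)$.

**Example 2.1 (Optimal Welfare and Roy Model Bounds).** Let $Y$ be bounded. Let the treatment or instrument $Z\in\mathcal T$ have known propensity scores $\mu_t(X)$ bounded away from zero. For bounded functions $\xi_t$, the signal

$$\rho(W,t,\xi)=\xi_t(X)+\frac{1\{Z=t\}}{\mu_t(X)}\big(Y-\xi_t(X)\big)$$

satisfies (2.1) with $\phi_P(t,X)=E[Y\mid Z=t,X]$. If $Y$ is a loss, $-\psi$ is the optimal welfare. If $Y$ is the product of the sector choice and the binary outcome, $\psi$ is the Roy model bound in Semenova (2023).

**Example 2.2 (Horowitz–Manski–Lee Bounds).** Let $D$ be a binary treatment with known propensity scores bounded away from zero. Let $S$ indicate selection and let $Y$ have finite support $\mathcal T$. The numerator of the sharp upper bound is (1.1) with

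$$\rho(W,t)=\frac{DS(Y-t)_+}{\mu_1(X)}+\frac{t(1-D)S}{\mu_0(X)}.$$

A *rule* $\pi$ assigns to each $x$ a probability vector $(\pi_t(x))_{t\in\mathcal T}$. Its signal, value and regret are

$$\rho(W,\pi)=\sum_t\pi_t(X)\rho(W,t),\qquad v(P,\pi)=E_P\rho(W,\pi),\qquad R(P,\pi)=v(P,\pi)-\psi(P).$$

The value is affine in each argument and $\psi(P)=\min_\pi v(P,\pi)$. Hence $\psi$ is concave.

A *classifier* is a rule computed from data. Replacing $\pi(x)$ by its most likely index multiplies the regret by at most $|\mathcal T|$. I write $\hat t$ for classifiers that pick a single index. All procedures may use independent auxiliary randomness.

## 3 Overview of Estimation and Inference

Let $\mathcal M\subset\mathcal P$ be the researcher's model. Fix $\alpha\in(0,1/2)$ and let $z$ be the $(1-\alpha)$-quantile of $N(0,1)$. For a process $W_1,\dots,W_N$, let $P_i$ be the conditional law of $W_i$ given $W_1,\dots,W_{i-1}$.

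**Definition 1 (Validity).** An upper confidence bound $U_N$ is *drift-valid on $\mathcal M$ at level $\alpha_N$ with radius $r$* if

$$\Pr(U_N<c)\le\alpha_N$$

for every $c$ and every process with the following two properties:

- every $P_i$ belongs to $\mathcal M$ and satisfies $\psi(P_i)\ge c$;
- every $P_i$ is within total variation distance $r$ of one fixed law in $\mathcal M$.

The default radius is $r=1$, which is no restriction. The bound is *i.i.d.-valid* if this holds with $r=0$.

In a partially identified model, drift-validity means that $U_N$ covers a causal parameter common to all units, even when the nuisance functions respond to earlier units. Below, $E_P$, $\Pr_P$ and $o_P$ refer to i.i.d. sampling from $P$.

**Definition 2 (Oracle Property).** Let $t_0(X)$ be the minimizer under $P$, and let $\xi_0$ be a nuisance value that may depend on $P$. Put $\rho_0(W)=\rho(W,t_0(X),\xi_0)$ and $\sigma^2=\operatorname{Var}_P\rho_0(W)$. An estimator $\hat\psi$, or a bound $U_N$, has the *oracle property at $P$* if, respectively,

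$$\hat\psi=\mathbb E_N\rho_0+o_P(N^{-1/2}),\qquad U_N=\mathbb E_N\rho_0+\frac{z\sigma}{\sqrt N}+o_P(N^{-1/2}),$$

where $\mathbb E_N$ is the sample average.

The envelope score estimator averages $\rho(W_i,\hat t(X_i),\hat\xi)$, with cross-fitting over a fixed number of folds. Cross-fitting uses future observations, so drift calls for a sequential version.

**Definition 3 (Sequential Envelope Bound).** Let $\rho_i=\rho(W_i,\hat t_{i-1}(X_i),\hat\xi_{i-1})$, with both first stages fitted on $W_1,\dots,W_{i-1}$. Put $n_0=\lceil N^{1/3}\rceil$ and $b=\log N/\sqrt N$. Let $\hat\sigma$ be the larger of $1/\log N$ and the sample standard deviation of $\rho_1,\dots,\rho_{n_0}$. For $c\in\{1/N,2/N,\dots,1\}$ define

$$e_i=\frac{c-\rho_i}{\hat\sigma\sqrt N},\qquad s_n=\sum_{n_0<i\le n}e_i,\qquad q_n=\sum_{n_0<i\le n}e_i^2 .$$

Let $\tau$ be the first $n$ with $q_n>1-b^2$, or $N$ if there is none. With one independent $G\sim N(0,1)$, set

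$$J(c)=s_\tau+\sqrt{1-q_\tau}\,G,\qquad U_N^{\rm seq}=\frac1N+\max\big(\{0\}\cup\{c:J(c)\le z\}\big).$$

**Remark 3.1 (Why Drift Matters).** Draw $P$ from a prior and then sample from it. The resulting process is also a drifting process, in which $P_i$ is the posterior mean of $P$. This is Feller's (1943) observation that heterogeneity can look exactly like contagion. Moreover, $\psi(P_i)$ is the posterior expected value of the best classifier available at time $i$. A bound that is valid under both readings of the data cannot certify more than such a classifier achieves.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1 (Signals and Model).** The sample space is standard Borel, $\mathcal T$ is finite, (2.1) holds and $0\le\rho\le1$. The model $\mathcal M\subset\mathcal P$ is convex and dominated by a $\sigma$-finite measure.

Theorem 2 concerns an arbitrary set $\mathcal F\subset\mathcal M$ of laws at which the oracle property is wanted.

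**Assumption 4.2 (Regularity).** There is an estimator $\hat\xi_n$ such that the following hold at each $P\in\mathcal F$.

1. The minimizer $t_0(X)$ is almost surely unique.
2. $\max_t\|\rho(\cdot,t,\hat\xi_n)-\rho(\cdot,t,\xi_0)\|_{P,2}=o_P(1)$.
3. The law $P$ is *interior*: some bounded $g$ satisfies $(1\pm g)P\in\mathcal M$ and $E_P[g\rho_0]\ne0$.

**Assumption 4.3 (Size of the Drift).** Either $r_N=1$, or $\sqrt N r_N\to\infty$ and some estimator satisfies $\|\hat P_N-P\|_{TV}=o_P(r_N)$ at each $P\in\mathcal F$.

### 4.2 Discussion of the Assumptions

Any bounded signal can be rescaled to $[0,1]$. With a fixed covariate law, smoothness balls, linear and additive specifications, and monotonicity restrictions all give convex models. The set $\mathcal F$ need not be convex. It may, for example, be defined by sparsity or by a margin condition.

Assumption 4.2 contains no rate and no margin condition. Its third part asks for one direction inside the model along which $\psi$ moves both up and down. Assumption 4.3 lets the drift vanish, provided it dominates the estimation error.

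### 4.3 Main Results

**Theorem 1 (Complete Class).** *Suppose Assumption 4.1 holds, $N\ge2$, and $U_N$ is drift-valid on $\mathcal M$ at level $\alpha$.*

*(a) There is a classifier $\hat\pi$ based on $2N$ observations such that, for every $P\in\mathcal M$ and $\delta\ge0$,*

$$\Pr\nolimits_P\Big(R(P,\hat\pi)\le\delta+4\sqrt{\tfrac{\log N}{N}}\Big)\ge\Pr\nolimits_P\big(U_N\le\psi(P)+\delta\big)-\alpha-\tfrac{2}{N^2}.$$

*(b) Let $U'$ be the average of $\rho(W_i,\hat\pi)$ over $N$ further observations, plus $\kappa=\sqrt{\log(1/\alpha)/(2N)}$. Then $U'$ is drift-valid at level $\alpha$ on all of $\mathcal P$. For every $P\in\mathcal M$ and $\delta\ge0$,*

$$\Pr\nolimits_P\Big(U'\le\psi(P)+\delta+\kappa+6\sqrt{\tfrac{\log N}{N}}\Big)\ge\Pr\nolimits_P\big(U_N\le\psi(P)+\delta\big)-\alpha-\tfrac{3}{N^2}.$$

*(c) Let $W=(X,Z,Y)$, where $Z$ and $Y$ take finitely many values. Let $\mathcal M$ consist of all laws with given propensity scores and a covariate law dominated by a given measure. For each $c<\sup_{\mathcal M}\psi$ there is a process*

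$$K_n=\alpha+\sum_{i\le n}\Big[\lambda_i\big(c-\rho(W_i,\pi_i)\big)+\gamma_i(X_i,Z_i)\Big]$$

*with $K_n\ge0$ and $K_N\ge\Pr(U_N<c\mid W_1,\dots,W_N)$ almost surely. The weights $\lambda_i\ge0$, rules $\pi_i$ and functions $\gamma_i$ depend only on earlier observations, and $\gamma_i(X,Z)$ has conditional mean zero given $X$.*

Part (c) says that, in the unrestricted model, every drift-valid test is dominated by a weighted sum of envelope scores with a regression adjustment. Parts (a) and (b) apply to every convex dominated model and at every level of accuracy. Their logarithmic slack matters only at the root-$N$ scale, where the next theorem removes it.

**Theorem 2 (Oracle Inference Is Equivalent to Learning).** *Under Assumptions 4.1–4.3, the following are equivalent.*

1. *Some bounds $U_N$ are drift-valid on $\mathcal M$ with radii $r_N$ at levels $\alpha_N\to\alpha$, and have the oracle property at every $P\in\mathcal F$.*
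2. *Some classifiers satisfy $R(P,\hat t_n)=o_P(n^{-1/2})$ at every $P\in\mathcal F$.*
3. *The cross-fitted envelope score estimator, run with some classifier, has the oracle property at every $P\in\mathcal F$.*
4. *The bound $U_N^{\rm seq}$, run with some classifier, has the oracle property at every $P\in\mathcal F$ and is drift-valid on all of $\mathcal P$, with radius $1$, at levels tending to $\alpha$.*

Theorem 2 is the main result. Among drift-valid methods, statement 2 is the weakest possible replacement for the margin and rate assumptions. Smoothing the minimum or adding higher-order corrections cannot weaken it. The equivalence of statements 1 and 4 also shows that trusting the model does not enlarge the set of laws where oracle inference is possible.

The next result drops drift altogether. Write $\mathrm{kl}(\beta,\alpha)$ for the Kullback–Leibler divergence between Bernoulli laws with means $\beta$ and $\alpha$.

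**Theorem 3 (I.I.D. Sampling).** *Suppose Assumption 4.1 holds and $\sup_{P\in\mathcal M}\mathrm{KL}(P\|P^\circ)\le H$ for some law $P^\circ$ and some $H\in(0,\infty)$.*

*(a) Consider a test based on $N$ i.i.d. observations. Suppose it rejects with probability at most $\alpha$ at each $P\in\mathcal M$ with $\psi(P)\ge c$, and with probability at least $\beta>\alpha$ at each $P$ in a set $\mathcal F\subset\mathcal M$. For every integer $k\ge1$, some classifier based on*

$$n=kN\Big\lceil\frac{2NH}{\mathrm{kl}(\beta,\alpha)}\Big\rceil$$

*observations satisfies $E_Pv(P,\hat\pi)\le c+2^{-k}$ for all $P\in\mathcal F$.*

*(b) Let $U_N$ be i.i.d.-valid on $\mathcal M$ at levels $\alpha_N\to\alpha$. There are classifiers with $E_PR(P,\hat t_n)=O((\log n/n)^{1/4})$ at every $P\in\mathcal M$ where $U_N$ has the oracle property.*

The divergence condition holds in Examples 2.1 and 2.2 when outcomes have finite support and covariate densities are uniformly bounded with respect to a fixed law. Part (a) shows that, up to the factor $k$, certifying a bound is at most quadratically cheaper than learning a rule that attains it.

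## 5 Applications

Both applications have two arms $Z\in\{0,1\}$ assigned by a fair coin, with $\rho(W,t)=Y1\{Z=t\}$.

### 5.1 Smooth treatment effects

Let $X$ be uniform on $[0,1]^d$ and let $Y$ be binary, with

$$E[Y\mid Z=0,X]=\tfrac12,\qquad E[Y\mid Z=1,X]=\tfrac12+\tfrac14\big(X_1-\tfrac12\big)+\eta(X).$$

Fix $s\ge1$ and a Hölder norm $\|\cdot\|_s$ that dominates the supremum norm and the Lipschitz constant. Let $\mathcal M$ consist of the laws with $\|\eta\|_s<1/8$. The treatment effect increases in $X_1$ with slope at least $1/8$, so the margin assumption holds throughout $\mathcal M$.

**Proposition 5.1.** *Let $r_NN^{s/(2s+d)}\to\infty$. Consider bounds that are drift-valid on $\mathcal M$ with radii $r_N$ at levels tending to $\alpha$. If $s>d/2$, some such bound has the oracle property at every $P\in\mathcal M$. If $s<d/2$, none does.*

The threshold $s=d/2$ is where the first-stage rate equals $N^{-1/4}$. This exponent is therefore necessary for drift-valid oracle inference, even with a known design and a regular decision boundary.

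### 5.2 Oracle inference with a slowly learned minimizer

**Proposition 5.2.** *For each $a\in(1/4,1/2)$ there are sets $\mathcal F\subset\mathcal M$ that satisfy Assumptions 4.1 and 4.2, have $H=\log2$, and have the following properties.*

*(a) Some bounds are i.i.d.-valid on $\mathcal M$ at levels tending to $\alpha$ and have the oracle property throughout $\mathcal F$.*

*(b) For every sequence of classifiers, some $P\in\mathcal F$ satisfies $\limsup_n n^a(\log n)^2E_PR(P,\hat t_n)>0$.*

Proposition 5.2 shows that the exponent in Theorem 3(b) is sharp. It also shows that Theorem 2 is false if drift-validity is replaced by i.i.d.-validity.

## A Proofs

**Notation.** The letter $C$ denotes a constant that may change between occurrences. A sequence is *predictable* if its $i$-th term depends only on $W_1,\dots,W_{i-1}$.

A dominated model is separable in total variation. Rules that agree outside a null set of the dominating covariate measure are identified. With the weak\* topology they form a compact, convex, metrizable set on which $v(P,\cdot)$ is continuous.

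**Auxiliary Statements.** I use two standard results.

- *Minimax theorem* (Sion, 1958). For a separately affine and separately continuous function on a product of convex sets, one of them compact, the infimum and supremum may be interchanged.
- *Measurable maximum theorem* (Aliprantis and Border, 2006, Theorem 18.19). A function that is measurable in one argument, and continuous in a second argument ranging over a compact metric space, has a measurable minimizer.

**Lemma A.1 (Decomposition of a Test).** *Let $\mathcal C\subset\mathcal M$ be convex, let $c<\sup_{\mathcal C}\psi$, and put $\mathcal C_c=\{Q\in\mathcal C:\psi(Q)\ge c\}$. Suppose $f(W_1,\dots,W_N)\in[0,1]$ has mean at most $\alpha_N$ under every process with all $P_i\in\mathcal C_c$. Then there are adapted $V_i\in[0,1]$ with $V_0\le\alpha_N$ and $V_N=f$, bounded predictable $\lambda_i\ge0$, and predictable rules $\pi_i$, such that*

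$$\int V_i(W_1,\dots,W_{i-1},w)\,Q(dw)\le V_{i-1}+\lambda_i\big(c-v(Q,\pi_i)\big)\quad\text{for all }Q\in\mathcal C.\tag{A.1}$$

*Proof.* Starting from $V_N=f$, define $V_{i-1}=\sup_{Q\in\mathcal C_c}\int V_i\,dQ$. The supremum may be taken over a countable dense subset, so $V_{i-1}$ is measurable. Choosing the first $\epsilon$-optimal element of that subset at each step gives a process with $Ef\ge V_0-N\epsilon$. Hence $V_0\le\alpha_N$.

Fix a history. The problem defining $V_{i-1}$ has an affine objective and one concave constraint, which is strictly feasible. So there is a Lagrange multiplier $\lambda\ge0$ with

$$\int V_i\,dQ+\lambda\big(\psi(Q)-c\big)\le V_{i-1}\quad\text{for all }Q\in\mathcal C.$$

This inequality forces $\lambda\le(\sup_{\mathcal C}\psi-c)^{-1}$. Substituting $\psi(Q)=\min_\pi v(Q,\pi)$ and applying the minimax theorem gives one rule $\pi$ that satisfies (A.1) for all $Q$.

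It suffices to impose (A.1) on a dense sequence $(Q_j)$ in $\mathcal C$. The sum of the violations, weighted by $2^{-j}$, is measurable in the history and continuous in $(\lambda,\pi)$. Its minimum is zero, so the measurable maximum theorem gives a predictable choice. ∎

**Lemma A.2 (From Probability to Expectation).** *From any classifiers $\hat t_n$ one can build classifiers $\tilde t_n$ such that $\sqrt nE_PR(P,\tilde t_n)\to0$ at every $P$ where $\sqrt nR(P,\hat t_n)=o_P(1)$.*

*Proof.* For $m\le M=\lfloor n^{1/4}\rfloor$, fit the classifier on disjoint subsamples of sizes $\lfloor n/(4m^2)\rfloor$. Call the regrets $R_m$. At least $n/2$ observations remain. Choose $\hat m$ to minimize the average signal on these observations plus $m/\sqrt n$.

Let $D_m$ be $\sqrt n$ times the sampling error of the $m$-th average. Hoeffding's inequality gives $\Pr(|D_m|>x)\le2e^{-x^2}$. Hence $\zeta=\max_m(|D_m|-m/2)_+$ is bounded in $L^2$.

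Let $m^*$ be the first $m$ with $\sqrt nR_m\le m$. For large $n$, these events are independent and each has probability at least $1/2$. Thus $m^*$ has a geometric tail and fails to exist with probability at most $2^{-M}$. When it exists, the definition of $\hat m$ gives

$$\sqrt nR_{\hat m}+\hat m/2\le5m^*/2+2\zeta .$$

Therefore $\sqrt nR_{\hat m}$ is bounded in $L^2$ and $\hat m$ is tight. Since $\sqrt nR_m=o_P(1)$ for each fixed $m$, the claim follows. ∎

### A.1 Proofs for Section 4

**Proof of Theorem 1.**

*Step 1 (part a).* For each $c\in\{1/N,\dots,(N-1)/N\}$ below $\sup_{\mathcal M}\psi$, apply Lemma A.1 with $\mathcal C=\mathcal M$ and $f=\Pr(U_N<c\mid W_1,\dots,W_N)$. List all the resulting rules $\pi_i$. Add a rule $\pi^*$ with $\sup_{\mathcal M}v(\cdot,\pi^*)=\sup_{\mathcal M}\psi$, which exists by the minimax theorem. The list has at most $N^2$ members. Let $\hat\pi$ be the member with the smallest average signal on the next $N$ observations.

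Fix $P$ and $\delta$. Let $c$ be the smallest multiple of $1/N$ exceeding $\psi(P)+\delta$. If $c\ge\sup_{\mathcal M}\psi$, then $v(P,\pi^*)\le c$. Otherwise, stop $V_i$ just before the first $i$ with $v(P,\pi_i)<c$. By (A.1), the stopped process is a nonnegative supermartingale under $P$. Hence

$$\Pr\nolimits_P\big(U_N<c,\ v(P,\pi_i)\ge c\text{ for all }i\big)\le\alpha .$$

In both cases, the list contains a rule of regret at most $\delta+1/N$ with probability at least $\Pr_P(U_N\le\psi(P)+\delta)-\alpha$. By Hoeffding's inequality, all the averages are within $\sqrt{2\log N/N}$ of their means, except with probability $2/N^2$. Part (a) follows.

*Step 2 (part b).* For $i>2N$, the conditional mean of $\rho(W_i,\hat\pi)$ is $v(P_i,\hat\pi)\ge\psi(P_i)$. The Azuma–Hoeffding inequality gives validity. The length bound follows from (a) and one more use of Hoeffding's inequality.

*Step 3 (part c).* Fix a history and put

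$$B(X,Z)=\max_y\big[V_i+\lambda_i\rho(\cdot,\pi_i)\big](X,Z,y),\qquad\bar B(X)=E[B(X,Z)\mid X].$$

Apply (A.1) to laws that put $Y$ at the maximizer and have an arbitrary covariate density. This gives $\bar B\le V_{i-1}+\lambda_ic$ almost everywhere. With $\gamma_i=B-\bar B$,

$$V_i\le V_{i-1}+\lambda_i\big(c-\rho(W_i,\pi_i)\big)+\gamma_i(X_i,Z_i).$$

By induction, $K_n\ge V_n\ge0$ and $K_N\ge f$. ∎

**Proof of Theorem 2.** Statement 4 implies statement 1. Steps 1–5 show that 1 implies 2. Step 6 shows that 2 and 3 are equivalent. Steps 7 and 8 show that 2 implies 4.

*Step 1 (the classifier).* Use a pilot sample of size $N$ to compute $U_N$, and round it to a point $c$ of $N^{-1/2}\mathbb Z$. From the same sample compute $\hat P_N$, which may be taken to lie in a countable dense subset of $\mathcal M$. Let

$$\mathcal C=\{Q\in\mathcal M:\|Q-\hat P_N\|_{TV}\le r_N\},$$

with $\mathcal C=\mathcal M$ if $r_N=1$. On a second sample of size $N$, apply Lemma A.1 to $f=\Pr(U_N<c\mid W_1,\dots,W_N)$. Set

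$$\Lambda=\frac1{\sqrt N}\sum_{i=1}^N\lambda_i,\qquad\bar\pi=\frac{\sum_i\lambda_i\pi_i}{\sum_i\lambda_i}.$$

Use an arbitrary rule if the lemma does not apply or $\Lambda=0$. This construction does not depend on $P$. It remains to show that $R(P,\bar\pi)=o_P(N^{-1/2})$ for each $P\in\mathcal F$.

*Step 2 (local laws).* Rescale $g$ in Assumption 4.2 so that $E_P[g\rho_0]=1$. Then $P^u=(1+ug)P$ belongs to $\mathcal M$ for small $|u|$, and $E_{P^u}\rho_0=\psi(P)+u$. By uniqueness of the minimizer and dominated convergence,

$$\psi(P^u)=E_P\min_t\big\{\phi_P(t,X)+uE_P[g\rho(W,t,\xi_0)\mid X]\big\}=\psi(P)+u+o(u).\tag{A.2}$$

The pilot is independent of the second sample, and $\sqrt N(c-\psi(P))$ is tight. By Assumption 4.3, it therefore suffices to treat deterministic sequences $(c,\mathcal C)$ with two properties:

- $c=\psi(P)+O(N^{-1/2})$;
- for each fixed $A$, the set $\mathcal C$ eventually contains every $P^u$ with $|u|\le A/\sqrt N$.

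Lemma A.1 then applies for large $N$. By (A.2) and continuity, there is $u_N=c-\psi(P)+o(N^{-1/2})$ with $\psi(P^{u_N})=c$. Put $Q=P^{u_N}$ and $Q'=P^{u_N-1/\sqrt N}$.

Let $\tau\in\{0,\dots,N\}$ be such that the events $\{i\le\tau\}$ are predictable. Let $L_\tau$ be the process that draws $W_i$ from $Q'$ for $i\le\tau$ and from $Q$ afterwards. The likelihood ratios between $L_\tau$ and $P^{\otimes N}$, in both directions, have second moments at most $(1+C/N)^N$. The two laws are thus mutually contiguous, and the oracle expansion holds under $L_\tau$. It gives

$$\sqrt N(U_N-c)=\sigma(S_N+z)-\tau/N+o_{L_\tau}(1),\tag{A.3}$$

where

$$S_n=\frac1{\sigma\sqrt N}\sum_{i\le n}\big(\rho_0(W_i)-E_{P_i}\rho_0\big).$$

Here $\sigma>0$ by Assumption 4.2(3). The martingale $S_n$ has increments $O(N^{-1/2})$ and conditional variances $(1+o(1))/N$, uniformly in the history. By the martingale central limit theorem, $S_N$ is asymptotically $N(0,1)$. Likewise, for $n=\lceil N/2\rceil$, the conditional law of $S_N-S_n$ given $W_1,\dots,W_n$ tends uniformly to $N(0,1/2)$.

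*Step 3 (the weighted regret is small).* Take $\tau=0$. By (A.3), $E_Qf\to\alpha$. Since $c=\psi(Q)$, summing (A.1) gives

$$0\le E_Q\big[\Lambda\sqrt N\,R(Q,\bar\pi)\big]=E_Q\sum_i\lambda_i\big(v(Q,\pi_i)-c\big)\le\alpha_N-E_Qf\to0.\tag{A.4}$$

*Step 4 (the total weight is not small).* Let $\epsilon_N\downarrow0$ be arbitrary. Let $\tau$ be the largest $n$ with $\sum_{i\le n}\lambda_i\le\epsilon_N\sqrt N$. For large $N$, every rule satisfies

$$c-v(Q',\pi)\le c-\psi(Q')\le2/\sqrt N,\qquad c-v(Q,\pi)\le0.$$

Summing (A.1) under $L_\tau$ therefore gives

$$L_\tau(U_N<c)\le\alpha_N+2\epsilon_N .$$

On the other hand, (A.3) gives

$$L_\tau(U_N<c)\ge\alpha+L_\tau\Big(\tau\ge N/2,\ 0\le S_N+z<\tfrac1{4\sigma}\Big)-o(1).$$

So the last probability tends to zero.

The event $\{\tau\ge N/2\}$ is known at time $n=\lceil N/2\rceil$. On $\{|S_n|\le A\}$, the conditional probability that $0\le S_N+z<1/(4\sigma)$ is bounded away from zero for large $N$. Since $S_n$ is tight, $L_\tau(\tau\ge N/2)\to0$. The event $\Lambda\le\epsilon_N$ implies $\tau=N$, so contiguity gives $\Pr_P(\Lambda\le\epsilon_N)\to0$. As $\epsilon_N$ was arbitrary, $1/\Lambda=O_P(1)$.

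*Step 5 (returning to $P$).* Step 4, (A.4) and contiguity give $R(Q,\bar\pi)=o_P(N^{-1/2})$. The function

$$\Delta(u)=v(P^u,\bar\pi)-\psi(P)-u$$

is affine. By (A.2), $\Delta(u_N)=o_P(N^{-1/2})$ and $\Delta(2u_N)\ge-o(N^{-1/2})$. Hence

$$0\le R(P,\bar\pi)=\Delta(0)=2\Delta(u_N)-\Delta(2u_N)\le o_P(N^{-1/2}).$$

Taking the most likely index of $\bar\pi$ proves statement 2.

*Step 6 (cross-fitting).* Let $\Gamma(X)>0$ be the gap between the two smallest values of $\phi_P(\cdot,X)$. For every $\epsilon>0$,

$$P\big(\hat t(X)\ne t_0(X)\big)\le R(P,\hat t)/\epsilon+P\big(\Gamma(X)\le\epsilon\big).$$

By Assumption 4.2(2), vanishing regret therefore implies that the fitted score $\hat\rho$ tends to $\rho_0$ in $L^2(P)$, in probability.

On each fold, the average of $\hat\rho-\rho_0$ has conditional mean $R(P,\hat t)\ge0$ and conditional variance at most $C\|\hat\rho-\rho_0\|_{P,2}^2/N$. Thus 2 implies 3.

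Conversely, statement 3 and the boundedness of $\rho$ make every fold's regret $O_P(N^{-1/2})$. The variances are then $o_P(1/N)$, so the regrets are $o_P(N^{-1/2})$. This is statement 2.

*Step 7 (validity of $U_N^{\rm seq}$).* The event $U_N^{\rm seq}<c$ implies $J(c')>z$ at the grid point $c'=\lfloor Nc\rfloor/N\le c$. It therefore suffices to bound $\Pr(J(c)>z)$ for $c$ on the grid.

Condition on the first $n_0$ observations. If all $\psi(P_i)\ge c$, each $e_i$ has nonpositive conditional mean. Also $|e_i|\le b$ and $q_\tau\le1$.

Take a smooth nondecreasing $F_0$ with $1\{x>z\}\le F_0(x)\le1\{x>z-\epsilon\}$, and put $F(s,q)=EF_0(s+\sqrt{1-q}\,G)$. Then $\partial_sF\ge0$ and $\partial_qF=-\frac12\partial_s^2F$. Taylor's formula gives

$$F(s+e,q+e^2)\le F(s,q)+e\,\partial_sF(s,q)+C_\epsilon|e|^3 .$$

Sum up to $\tau$ and use $\sum|e_i|^3\le b$. This gives

$$\Pr(J(c)>z)\le EF(s_\tau,q_\tau)\le F(0,0)+C_\epsilon b\le\Pr(G>z-\epsilon)+C_\epsilon b.$$

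The bound is uniform over $c$ and over processes. Let $N\to\infty$ and then $\epsilon\to0$.

*Step 8 (oracle property of $U_N^{\rm seq}$).* Use the classifier from Lemma A.2, and fix $P\in\mathcal F$. The expected regrets sum to $o(\sqrt N)$. By Step 6, $E(\rho_i-\rho_0(W_i))^2\to0$. Hence $\hat\sigma\to\sigma$ in probability, and Doob's inequality gives

$$\max_{n\le N}\Big|\sum_{i\le n}\big(\rho_i-\rho_0(W_i)\big)\Big|=o_P(\sqrt N).$$

Write $c=\psi(P)+h/\sqrt N$. Uniformly over $|h|\le A$ and $n\le N$, we have $q_n=n/N+o_P(1)$. Thus $\tau/N\to1$ and $q_\tau\to1$ in probability. Asymptotic equicontinuity of the partial sums of $\rho_0$ yields

$$J(c)=\sqrt N(c-\mathbb E_N\rho_0)/\sigma+o_P(1)\quad\text{uniformly over }|h|\le A.$$

For $h>A$, the inequality $e_i^2\le1/(\hat\sigma^2N)$ shows that $\tau-n_0\ge\sigma^2N/2$ with probability tending to one. Hence $J(c)\ge A\sigma^2/(2\hat\sigma)-O_P(1)$, where the last term does not depend on $c$ or $A$. Letting $A\to\infty$ gives $U_N^{\rm seq}=\mathbb E_N\rho_0+z\sigma/\sqrt N+o_P(N^{-1/2})$. ∎

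**Proof of Theorem 3.**

*Step 1 (reduction to a prior).* Classifiers based on $n$ observations form a convex, weak\* compact set of functions of $(W_1,\dots,W_n,x)$. The map $\hat\pi\mapsto E_Pv(P,\hat\pi)$ is affine and continuous. By the minimax theorem, it suffices to achieve average value at most $c+2^{-k}$ under each finitely supported prior on $\mathcal F$.

*Step 2 (entropy increments).* Let $\bar P_i\in\mathcal M$ be the posterior mean of $P$ after $i$ observations. Group the observations into blocks of size $N$, and let $E_m$ condition on the first $m$ blocks. Put $D_m=\mathrm{KL}(\bar P_{mN}\|P^\circ)\in[0,H]$. Since $\bar P_i$ is a martingale,

$$E_mD_{m+1}-D_m=E_m\mathrm{KL}(\bar P_{(m+1)N}\|\bar P_{mN}).$$

Let $L_m$ be the conditional law of the next block. The chain rule and convexity of the divergence give

$$\mathrm{KL}(L_m\|\bar P_{mN}^{\otimes N})=\sum_{i=0}^{N-1}E_m\mathrm{KL}(\bar P_{mN+i}\|\bar P_{mN})\le N(E_mD_{m+1}-D_m).$$

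Let $m^*$ be the first $m\ge0$ with $\psi(\bar P_{mN})<c$. For $m<m^*$, the test rejects with probability at most $\alpha$ under $\bar P_{mN}^{\otimes N}$. It rejects with probability at least $\beta$ under $L_m$, which is a mixture over $\mathcal F$. By data processing, the left side above is then at least $\mathrm{kl}(\beta,\alpha)$. Summing over $m<m^*$ gives

$$Em^*\le NH/\mathrm{kl}(\beta,\alpha).$$

*Step 3 (part a).* Put $M=\lceil2NH/\mathrm{kl}(\beta,\alpha)\rceil$. Markov's inequality gives $\Pr(m^*>M)\le1/2$. The same bound holds starting from any posterior, so $\Pr(m^*>kM)\le2^{-k}$. If $m^*\le kM$, output an optimal rule for $\bar P_{m^*N}$. Its posterior expected value is $\psi(\bar P_{m^*N})<c$. Values lie in $[0,1]$, so (a) follows.

*Step 4 (part b).* Given $n$, let $N$ be the integer part of a small multiple of $\sqrt{n/\log n}$, and let $k=\lceil\log_2N\rceil$. For each $c\in N^{-1/2}\mathbb Z\cap[0,2]$, apply (a) at level $\alpha_N$ to the test $1\{U_N<c\}$ and the set of laws where it has power at least $1/2$. All these classifiers can be fitted on the same $n/2$ observations. Select among them by average signal on the other half, which adds $O(\sqrt{\log n/n})$ to the expected regret.

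Suppose $U_N$ has the oracle property at $P$. Since $\sigma\le1/2$, the power is eventually at least $1/2$ at the first grid point above $\psi(P)+z/\sqrt N$. The expected regret is therefore $O(N^{-1/2})=O((\log n/n)^{1/4})$. ∎

### A.2 Proofs for Section 5

**Proof of Proposition 5.1.**

*Step 1 (assumptions and sufficiency).* Take $\mathcal F=\mathcal M$. Adding a small constant to $\eta$ gives the direction in Assumption 4.2(3), because arm $1$ is the minimizer with positive probability.

By Stone (1982), $\eta$ can be estimated at rate $N^{-s/(2s+d)}$ in $L^2$, which verifies Assumption 4.3. It can also be estimated at rate $(\log N/N)^{s/(2s+d)}$ uniformly. A uniform error $\epsilon$ causes mistakes only where the effect is at most $\epsilon$ in absolute value. That set has probability at most $16\epsilon$, so the regret is $O(\epsilon^2)$. For $s>d/2$, statement 2 of Theorem 2 holds.

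*Step 2 (necessity).* Let $s<d/2$, so that $d\ge3$. I use Assouad's construction at all scales at once.

For large $j$, choose disjoint intervals of length $j^{-2}$ for the coordinate $x_2$. In the $j$-th resulting slab, place on the order of $j^{-2}h^{1-d}$ disjoint cubes of side $h=2^{-j}$, centered on $\{x_1=1/2\}$. On each cube, let $\eta$ be a rescaled smooth bump equal to $\pm\epsilon_0h^s$ on the concentric cube of side $h/2$. Draw the signs independently and uniformly. For small $\epsilon_0$, we have $\|\eta\|_s<1/8$.

Consider the part of an inner cube where $|x_1-1/2|\le\epsilon_0h^s$. It has volume of order $h^{d-1+s}$. There the effect is of order $h^s$ and has the sign of the bump.

With $n_j=\lceil h^{-2s-d}\rceil$ observations, flipping one sign changes the sample law by a bounded Kullback–Leibler divergence. Each sign is therefore missed with probability bounded away from zero. So the regret on these parts of the $j$-th slab has average at least a constant times $j^{-2}h^{2s}$. It never exceeds $Cj^{-2}h^{2s}$.

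By the reverse Fatou lemma, some choice of signs has

$$\limsup_j\,j^2h^{-2s}E_PR(P,\hat t_{n_j})>0.$$

Since $\sqrt{n_j}\,j^{-2}h^{2s}\to\infty$, Lemma A.2 rules out statement 2 of Theorem 2. ∎

**Proof of Proposition 5.2.**

*Step 1 (the model).* Let $X=0$ with probability $1/2$. For each $\ell\ge1$, add a block of $2^\ell$ covariate values, each with probability $q_\ell=3\pi^{-2}\ell^{-2}2^{-\ell}$. Put $\omega(0)=1$, and $\omega=2^{-a\ell}$ on block $\ell$.

Let $B$ be binary with $m(x)=\Pr(B=1\mid X=x)$, and let $Z$ be independent of $(X,B)$. Set $Y=\omega(X)1\{B\ne Z\}$, so the data reveal $B$.

The model $\mathcal M$ allows every $m$ with $m(0)\in[1/8,3/8]$. The set $\mathcal F$ requires $m(0)=1/4$ and $m(x)\in\{0,1\}$ for $x\ne0$. Varying $m(0)$ verifies Assumption 4.2(3), and taking $m\equiv1/2$ for $P^\circ$ gives $H=\log2$.

On $\mathcal F$, the oracle score is $\rho_0=1\{X=0,B=1,Z=0\}$. On $\mathcal M$, with $\epsilon_x=\min(m(x),1-m(x))$,

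$$\psi(P)=E_P\rho_0+\tfrac12\theta(P),\qquad\theta(P)=\sum_\ell2^{-a\ell}\sum_{x\in\text{block }\ell}q_\ell\epsilon_x .$$

*Step 2 (the bound).* A *conflict* is a pair of observations with the same $X\ne0$ and different $B$. If there is a conflict, report $U_N=1$. Otherwise report the Wald upper bound for $E_P\rho_0$ plus $\delta_N=(\log N)^5N^{-2a}$.

On $\mathcal F$ there are no conflicts, and $\delta_N=o(N^{-1/2})$. The oracle property follows. The Wald bound is uniformly asymptotically valid for $E_P\rho_0$. It remains to show that a conflict occurs with probability tending to one, uniformly over laws with $\theta(P)>\delta_N$.

It suffices to use a Poisson number of observations with mean $N/2$. Conflicts at different $x$ are then independent, with probabilities

$$p_x=\big(1-e^{-Nq_\ell\epsilon_x/2}\big)\big(1-e^{-Nq_\ell(1-\epsilon_x)/2}\big).$$

Put $L=\log N$. If $\sum_xp_x>L$, or if $Nq_\ell\epsilon_x>L$ for some $x$, a conflict occurs with probability tending to one. Otherwise $p_x\ge Nq_\ell\epsilon_x\min(1,Nq_\ell)/(CL)$, and so

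$$\sum_{x\in\text{block }\ell}q_\ell\epsilon_x\le\min\Big\{1,\ CL^2\Big(\frac1N+\frac{\ell^22^\ell}{N^2}\Big)\Big\}.$$

Splitting the sum over $\ell$ at $2^\ell=N^2$ gives $\theta(P)\le CL^4N^{-2a}$. This is below $\delta_N$ for large $N$, which proves (a).

*Step 3 (the regret).* Draw the labels $m(x)$, $x\ne0$, independently and uniformly from $\{0,1\}$. With $n=2^\ell$ observations, each point of block $\ell$ is unseen with probability at least $1-nq_\ell\ge1/2$. The regret on that block thus has average at least a constant times $\ell^{-2}2^{-a\ell}$, and it never exceeds $\ell^{-2}2^{-a\ell}$. The reverse Fatou lemma gives (b). ∎
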